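\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\NREG}{\boldsymbol{NREG}_T}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Online Distributed Convex Optimization with Heavy-Tailed Gradients:
Minimax Exponent of the Stationarity Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents minimizes a time-varying sum of local functions, using
stochastic gradients whose noise has a bounded $p$-th moment, $p\in(1,2]$. The
stationarity regret is the sum of the squared gradient norms at the states of the
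agents. It is normally used for non-convex objectives. We ask how small it can be
made when the objective is convex, and we determine the dimension-free answer up
to a factor $T^{o(1)}$. If a minimizer lies at bounded distance from the initial
state and the variation of the objective is at most $D$, the minimax regret is
\[
T^{\frac{4-p}{7p-4}}+T^{\frac{2-p}{p}}+T^{\frac{p}{3p-2}}D^{\frac{2p-2}{3p-2}}.
\]
If only the initial optimality gap is bounded, the first exponent becomes
$p/(5p-4)$. In both cases there is a phase transition at $p=4/3$. For a fixed
objective and finite variance the two rates are $T^{1/5}$ and $T^{1/3}$, although
$t$ samples suffice to find a point with squared gradient norm $\widetilde O(1/t)$.
The upper bound holds with high probability for a nested proximal algorithm with
clipped gradients on time-varying digraphs. The lower bound holds for all
randomized algorithms.
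\end{abstract}

\section{Introduction}

In distributed optimization, agents that each know one summand of an objective try
to minimize the whole sum by local communication \cite{NO}. In online problems such
as target tracking, the summands change with time and every state taken by an agent
incurs a loss \cite{SJ}. The gradients are usually noisy, and the noise may have
infinite variance. Clipping is the standard remedy \cite{Zhang,Nguyen}.

Yang, Lu and Wang \cite{YLW} study this setting with two dynamic regrets. Convex
objectives are evaluated by function values. Non-convex objectives are evaluated by
$\NREG$, the sum of squared gradient norms, which we call the stationarity regret.
For distributed clipped gradient descent they obtain
$\NREG=O(T^{\frac{1+p}{2p}}(1+D_T+\log\frac1\delta))$ with probability $1-\delta$,
where $D_T$ is the variation of the objective. Both lines have since been
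sharpened. Optimal function-value regrets under heavy tails are given in
\cite{Liu,Aggarwal} for a single learner. For fixed non-convex local functions,
the result of \cite{ACS} gives $\NREG=\widetilde O(T^{p/(3p-2)})$ over a network,
which matches the centralized upper and lower bounds \cite{Nguyen,Zhang}.
Stationarity regrets go back to \cite{HSZ}, and their relation to function-value
regret is examined in \cite{Hallak}.

None of these works determines the stationarity regret of \emph{convex}
objectives. The offline theory suggests an answer. For a fixed convex function and
$p=2$, a point with squared gradient norm $\widetilde O(1/t)$ can be computed from
$t$ samples \cite{AZ,Foster}. Summing over $t$ suggests a polylogarithmic regret.
However, those guarantees concern the output point only, whereas $\NREG$ charges
every point at which a sample is taken. This distinction is known to matter for
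zeroth-order feedback \cite{Shamir}. We show that it also matters here, and that
the tail index decides when it does. Our contributions are the following.

1. We prove a lower bound for all randomized algorithms. Even for a fixed
objective, the regret is $\Omega(T^{(4-p)/(7p-4)})$ if the initial distance is
bounded, and $\Omega(T^{p/(5p-4)})$ if the initial gap is bounded. These terms
exceed the cost $T^{(2-p)/p}$ of estimating a single mean exactly when $p>4/3$. In
particular, the polylogarithmic guess is false.

2. We give a distributed algorithm that matches the lower bound up to $T^{o(1)}$,
with high probability, for every $p$ and every variation budget. For a fixed convex
objective, its exponent is strictly below the exponent $p/(3p-2)$ of
\cite{Nguyen,ACS} for every $p\in(1,2]$.

As far as we know, both results are new even for one agent and finite variance.
The proofs use several existing ideas. The algorithm combines recursive
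regularization \cite{AZ,Foster} with the accelerated hybrid proximal extragradient
method of Monteiro and Svaiter \cite{MS}. Taking many rough gradients and few
accurate ones is the principle of multilevel methods \cite{Asi,PJ}. In our problem
the price of a sample depends on where it is taken, so accurate gradients must be
measured at points that have already been made nearly stationary. We arrange this
by nesting the method inside itself. The lower bound uses a Nesterov-type chain
with flat zones \cite{WS}, saturating links \cite{WBSS} and a randomly hidden last
link \cite{Arjevani,WBSS}. Its new feature is that the probability of revealing a
link is controlled by the regret paid in that round. The term involving $D$ comes
from the familiar block argument of \cite{BGZ}.

\textbf{Notations}: We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The
Euclidean norm is $\|\cdot\|$, and $\|h\|_{\sup}=\sup_x|h(x)|$. The map
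$\clip_\lambda$ is the projection onto the ball of radius $\lambda$ centered at the
origin. A \emph{regularizer of curvature $\mu$} is a quadratic function whose
Hessian is $\mu$ times the identity, with $\mu>0$.

Section \ref{sec2} describes the model and the algorithm. The bounds are stated in
Section \ref{sec3} and compared with earlier exponents in Section \ref{sec4}.
Section \ref{sec5} lists what remains open. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Stationarity Regret of Convex Objectives}

Differentiable functions $f_{i,t}:\mathbb R^d\to\mathbb R$, $i\in[N]$, $t\in[T]$,
are fixed before the run, and $f_t=\sum_i f_{i,t}$. In round $t$, agent $i$ chooses
a state $x_{i,t}$, observes one stochastic gradient
$\widehat\nabla f_{i,t}(x_{i,t})$, and sends one vector to its neighbors in a
digraph $\mathcal G_t$. As in \cite{YLW}, let
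\begin{equation}
\NREG=\sum_{t=1}^T\sum_{i=1}^N\|\nabla f_t(x_{i,t})\|^2,\qquad
D_T=\sum_{t=2}^T\|f_t-f_{t-1}\|_{\sup}.
\end{equation}
Let $\mathcal F_t$ be the $\sigma$-field of everything that precedes the
observations of round $t$, including the states $x_{i,t}$.

\begin{assu}\label{a1}
For some $p\in(1,2]$ and $\sigma>0$, the noise
$\xi_{i,t}=\widehat\nabla f_{i,t}(x_{i,t})-\nabla f_{i,t}(x_{i,t})$ satisfies
$\E[\xi_{i,t}|\mathcal F_t]=0$ and $\E[\|\xi_{i,t}\|^p|\mathcal F_t]\le\sigma^p$.
\end{assu}

\begin{assu}\label{a2}
Each $f_t$ is convex with $L$-Lipschitz gradient, and $\|\nabla f_{i,t}\|\le B_g$
on $\mathbb R^d$. Moreover, $D_T\le D$ for a given $D\in[0,T]$.
\end{assu}

\begin{assu}\label{a3}
A number $\theta\in\{1,2\}$ is given. If $\theta=1$, then $f_1$ has a minimizer of
norm at most $R$. If $\theta=2$, then $f_1(0)-\inf f_1\le R$.
\end{assu}

\begin{assu}\label{a4}
The weight matrix $W_t$ of $\mathcal G_t$ is doubly stochastic. Its entries on the
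diagonal and on the edges are at least $\eta>0$, and its other entries vanish. The
union of any $B$ consecutive graphs is strongly connected.
\end{assu}

The noise and network models are those of \cite{YLW}. We bound the gradients
everywhere, and we do not assume that the states are bounded. Only the sum $f_t$ is
subject to the budget $D$, so the local functions may change in every round even
when $D=0$.

The letters $c,C$ denote positive constants that depend only on
$p,\sigma,L,B_g,R,N,B,\eta$. They do not depend on $d,T,D$ or on the failure
probability $\delta$. We assume $T\ge16$ and put
\begin{equation}\label{eps}
q=\frac p{p-1}\ge2,\qquad q_\theta=q+\theta\Big(1-\frac q4\Big)_+,\qquad
\epsilon=\max\Big\{T^{-1/q_\theta},\ (D/T)^{1/(q+2)}\Big\}.
\end{equation}
Note that $q_\theta\ge2+\theta/2$ and $T^{-1/2}\le\epsilon\le1$. The minimax regret
will turn out to be $T^{1+o(1)}\epsilon^2$.

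\subsection{A Nested Clipped Proximal Algorithm}

Let $\ell=\log(2NT/\delta)$ and
$m=\lceil200\exp\sqrt{\log T\log\log T}\,\rceil$. The algorithm consists of three
procedures, and only the first one consumes rounds. It gives all agents the same
output, so they can run the other two locally and always share the same state.

\medskip\noindent
\textsc{Measure}$(x,b)$ estimates the gradient at $x$ to accuracy $b$. All agents
stay at $x$. Put
\[
b'=\frac b{4N},\qquad
\lambda=\max\big\{2B_g,\ (2\sigma^p/b')^{1/(p-1)}\big\},\qquad
n=\lceil4\lambda\ell/b'\rceil .
\]
\begin{enumerate}
\item For $n$ rounds, agent $i$ collects $\clip_\lambda(\widehat\nabla f_{i,t}(x))$.
Let $\bar g_i$ be the average of these vectors.
\item For $n'$ rounds, $\bar g_i\leftarrow\sum_j[W_t]_{ij}\bar g_j$. Here $n'\ge0$
is the least integer with $N^3\gamma_0\gamma_1^{n'}\lambda\le b/2$, and
$\gamma_0,\gamma_1$ are the constants of Lemma \ref{known}.
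\item For $(N-1)B$ rounds, each agent replaces $\bar g_i$ by the coordinatewise
maximum of its own vector and those it receives. The output is $g=N\bar g_i$.
\end{enumerate}

\noindent
\textsc{Solve}$(\varphi,y,\beta,\Lambda)$ starts from $y$ and seeks a nearly
stationary point of the objective plus $\varphi$. Here $\varphi$ is a regularizer of
curvature $\mu<\Lambda$, and $\beta$ is an accuracy parameter. Put $\mu_l=2^l\mu$,
and let $s\ge0$ be the least integer with $\mu_s\ge\min\{\Lambda,L\}$.
\begin{enumerate}
\item Set $\varphi_0=\varphi$ and $\hat x_0=y$. For $l=0,\dots,s-1$, let
\[
\hat x_{l+1}=\textsc{Stage}(\varphi_l,\hat x_l,\beta,\Lambda),\qquad
\varphi_{l+1}=\varphi_l+\tfrac{\mu_l}2\|\cdot-\hat x_{l+1}\|^2 .
\]
\item Set $x_1=\hat x_s$ and $K=\lceil800(L+\mu_s)/\mu_s\rceil$. For $r\in[K]$, let
\[
g_r=\textsc{Measure}(x_r,\beta/m^2),\qquad
x_{r+1}=x_r-\frac{g_r+\nabla\varphi_s(x_r)}{L+\mu_s}.
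\]
\item Return a pair $(x_r,g_r)$ that minimizes $\|g_r+\nabla\varphi(x_r)\|$.
\end{enumerate}

\noindent
\textsc{Stage}$(\varphi,\hat x,\beta,\Lambda)$ makes $m$ accelerated proximal steps.
With $\mu$ the curvature of $\varphi$, put
\[
\nu=\frac{m^2\mu}{10^4},\qquad A_k=\frac{k^2}{4\nu},\qquad a_k=A_k-A_{k-1},\qquad
\beta_k=\frac{m^{3/2}\beta}{k}.
\]
Starting from $x_0=z_0=\hat x$, compute for $k\in[m]$
\begin{equation}
\begin{cases}
y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k,\\
(x_k,g_k)=\textsc{Solve}\big(\varphi+\frac\nu2\|\cdot-y_k\|^2,\ y_k,\ \beta_k,\ m^2\Lambda\big),\\
z_k=z_{k-1}-a_k(g_k+\nabla\varphi(x_k)),
\end{cases}
\end{equation}
and return $x_m$. The inner calls are admissible because
$\mu+\nu\le m^2\mu<m^2\Lambda$.

\medskip
The whole algorithm is the single \emph{root call}
\begin{equation}\label{root}
\textsc{Solve}\big(\tfrac{\mu_\circ}2\|\cdot\|^2,\ 0,\ \epsilon,\ \Lambda_\circ\big),\qquad
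\Lambda_\circ=\frac{\epsilon^2}{\max\{D,\epsilon^2\}},\quad
\mu_\circ=\tfrac12\min\{\epsilon^\theta,\Lambda_\circ\}.
\end{equation}
In the root call only, $K$ is increased if necessary to the least value for which
step 2 lasts at least $T$ rounds. The run is cut off after round $T$. For the
analysis we let it finish, with $f_{i,t}=f_{i,T}$ and exact gradients for $t>T$.
This can only increase the regret. The starting round and the duration of every
procedure are deterministic.

\section{Main Results}\label{sec3}

We use two published results.

\begin{lemma}\label{known}
(a) {\rm(\cite{NO})} Under Assumption \ref{a4}, there are $\gamma_0>0$ and
$\gamma_1\in(0,1)$, depending only on $N,B,\eta$, such that
$|[W_{t+k-1}\cdots W_t]_{ij}-1/N|\le\gamma_0\gamma_1^k$ for all $i,j,t$ and $k\ge0$.

(b) {\rm(\cite[Theorem 3.4]{Pinelis}, in Bernstein form)} Let $X_t$ be martingale
differences in $\mathbb R^d$ with $\|X_t\|\le H$, whose conditional second moments
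sum to at most $V$ almost surely. Then
$\Prob(\|\sum_tX_t\|\ge z)\le2\exp(-z^2/(2V+2Hz/3))$ for $z>0$.
\end{lemma}

The \emph{function of a measurement} is the average of $f_t$ over its $n$ sampling
rounds.

\begin{lemma}\label{meas}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, \textsc{Measure}$(x,b)$ lasts at
most $C\ell(1+b^{-q})$ rounds and gives all agents the same output $g$. With
probability at least $1-\delta$, every measurement of the run satisfies
$\|g-\nabla h(x)\|\le b$, where $h$ is its function.
\end{lemma}

\textit{Proof:} Given in Appendix \ref{pmeas}.

\medskip
For an interval $I$ of rounds, let $\mathcal H(I)$ be the convex hull of
$\{f_t:t\in I\}$, and let $D(I)=\sum_{t-1,t\in I}\|f_t-f_{t-1}\|_{\sup}$.

\begin{lemma}\label{drift}
Let Assumption \ref{a2} hold and $h,h'\in\mathcal H(I)$.

(a) $\|h-h'\|_{\sup}\le D(I)$, and $\|\nabla h(x)-\nabla h'(x)\|^2\le8LD(I)$ for all $x$.

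(b) If $\varphi$ is a regularizer of curvature $\mu$ and $u=\argmin(h+\varphi)$, then
for all $x$,
\[
\mu\|x-u\|\le\|\nabla(h'+\varphi)(x)\|+\sqrt{2\mu D(I)}.
\]

(c) If $I_1,I_2,\dots$ are consecutive subintervals of $I$ and
$h_k\in\mathcal H(I_k)$, then $\sum_k\|h_{k+1}-h_k\|_{\sup}\le2D(I)$.
\end{lemma}

\textit{Proof:} The first bound in (a) is the triangle inequality. The gradient of
$h-h'$ is $2L$-Lipschitz, so a gradient step lowers $h-h'$ by at least
$\|\nabla(h-h')(x)\|^2/(4L)$. This decrease is at most $2D(I)$, which gives the
second bound. For (b), let $u'=\argmin(h'+\varphi)$. Adding the strong convexity
inequalities at $u$ and $u'$ gives $\mu\|u-u'\|^2\le2D(I)$. Also
$\mu\|x-u'\|\le\|\nabla(h'+\varphi)(x)\|$. For (c), apply (a) to each
$I_k\cup I_{k+1}$. Every increment of $f_t$ is counted at most twice. \eop

\subsection{Upper Bound}

In this subsection we work on the event of Lemma \ref{meas}, and all arguments are
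deterministic. The calls of \textsc{Solve} form a tree whose root has depth $0$.
The curvature grows by a factor of at least $(m/100)^2$ from a call to its children,
and a call with $\mu\ge L$ has no children. Hence the depth is at most $J$, the
least integer $J\ge0$ with $(m/100)^{2J}\mu_\circ\ge L$. Since
$1/\mu_\circ\le2T^2$, we have
\begin{equation}\label{depth}
J\le C\sqrt{\log T/\log\log T},\qquad m^J\le Cm\,100^J\mu_\circ^{-1/2},\qquad
s+1\le C\log T\ \text{ in every call}.
\end{equation}

Consider a call \textsc{Solve}$(\varphi,y,\beta,\Lambda)$ of depth $j$ that occupies
the interval $I$. Let $h_r$ be the function of its $r$-th measurement in step 2, and
call
\[
v_r=\nabla h_r(x_r)+\nabla\varphi(x_r)
\]
the $r$-th \emph{residual}. The \emph{reference function} $h\in\mathcal H(I)$ of the
call is $f_1$ for the root. For any other call it is the function of the returned
measurement. Let $\Gamma=C_0\log^2T$, with a large constant $C_0$ to be fixed in the
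proof of Lemma \ref{call}. Define
\begin{gather*}
\rho=\mu\|y-\argmin(h+\varphi)\|,\qquad
\bar E^2=\Gamma^{J-j}\big(\beta^2+\Lambda D(I)\big),\qquad E^2=\Gamma\bar E^2,\\
S=\big(E^2+\rho^2+\|\nabla\varphi(y)\|^2\big)/\beta^2\ \ge1 .
\end{gather*}
We call $S$ the \emph{size} of the call. The call is \emph{accurate} if the residual
of its returned pair has norm at most $\rho/5+E$.

\begin{lemma}\label{stage}
Suppose that the $m$ children created in stage $l$ of a call are accurate, and let
$S_1,\dots,S_m$ be their sizes. Put $F=h+\varphi_l$, $u=\argmin F$ and
$\varrho=\mu_l\|\hat x_l-u\|$. Then, with an absolute constant $C$,
\begin{align}
\sqrt{2\mu_l\big(F(\hat x_{l+1})-F(u)\big)}&\le\varrho/50+C\bar E,\label{st1}\\
\sum_{k=1}^mS_k&\le Cm\big(\varrho^2+\bar E^2+\|\nabla\varphi_l(u)\|^2\big)/\beta^2.\label{st2}
\end{align}
\end{lemma}

\textit{Proof:} Given in Appendix \ref{pstage}.

\medskip
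Since $\beta_k\ge\sqrt m\,\beta$, a stage reaches accuracy $\beta$ with children that
are at least $\sqrt m$ times less accurate. The next lemma shows that the size
controls the true gradients at the measured points, and that the total size grows by
little more than a factor $m$ per level.

\begin{lemma}\label{call}
If $C_0$ is large enough, every call is accurate and satisfies
\[
\frac1K\sum_{r=1}^K\|\nabla h_r(x_r)\|^2\le C\beta^2S .
\]
The sizes of its children sum to at most $CmS\log T$.
\end{lemma}

\textit{Proof:} Given in Appendix \ref{pcall}.

\begin{thm}\label{upper}
Under Assumptions \ref{a1}--\ref{a4}, for every dimension $d$ and every
$\delta\in(0,1)$, algorithm \eqref{root} satisfies, with probability at least
$1-\delta$,
\[
\NREG\le\exp\big(C\sqrt{\log T\log\log T}\big)\;T\epsilon^2\,\log\frac2\delta .
\]
\end{thm}

\textit{Proof:} Given in Appendix \ref{pupper}.

\subsection{Lower Bound}

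Let $u_1,\dots,u_M\in\mathbb R^d$ be orthonormal, and let $u_{M+1}=0$. For a small
constant $c_0$, put
\begin{gather*}
a=c_0M^{\frac12-\frac2\theta},\qquad\kappa=L/10,\qquad\vartheta=M^{-2},\qquad
\omega(x)=\sqrt{1+\|x\|^2},\\
\tau(z)=\min\{a,\kappa z_+\},\qquad\psi(z)=\int_z^\infty(a-\tau(z'))\,dz'.
\end{gather*}
The hard function is a chain of $M$ links:
\begin{equation}\label{chain}
f(x)=\sum_{j=1}^M\psi(z_j(x)),\qquad
z_j(x)=\langle u_j-u_{j+1},x\rangle-\vartheta\omega(x).
\end{equation}
The term $\vartheta\omega(x)$ makes the flat zone grow with $\|x\|$, so the states
need not be bounded. Write $\tau_j=\tau(z_j(x))$. Let $k(x)$ be the largest
$j\in[M]$ with $|\langle u_j,x\rangle|>\vartheta\omega(x)/2$, and let $k(x)=0$ if
there is none.

\begin{lemma}\label{hard}
Let $c_0$ be small enough and then $M$ large enough. The function $f$ is convex, its
gradient is $L$-Lipschitz and bounded by $B_g$, and it satisfies Assumption
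\ref{a3}. We have $\tau_j=0$ for $j>k(x)$. If $k(x)<M$, then
$\|\nabla f(x)\|\ge a/(2\sqrt M)$. If $1\le k(x)<M$, then also
$\|\nabla f(x)\|\ge\tau_{k(x)}/2$.
\end{lemma}

\textit{Proof:} Given in Appendix \ref{phard}.

\begin{thm}\label{lower}
There are constants $c,C$ with the following property. Let $T\ge C$, $D\in[0,T]$
and $d\ge T^2$. For every randomized algorithm, even one in which all observations
are shared instantly, there are functions and stochastic gradients satisfying
Assumptions \ref{a1}--\ref{a3} for which
\[
\Prob\big(\NREG\ge c\,T\epsilon^2\big)\ge1/7 .
\]
\end{thm}

\textit{Proof:} Given in Appendix \ref{plower}.

\begin{corollary}\label{cor}
Fix $\delta<1/7$. Under Assumptions \ref{a1}--\ref{a4}, the best bound on $\NREG$
that can be guaranteed with probability $1-\delta$ in all dimensions is, up to a
factor $T^{o(1)}$,
\[
T^{\alpha_\theta(p)}+T^{\frac p{3p-2}}D^{\frac{2p-2}{3p-2}},
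\]
where $\alpha_1(p)=\alpha_2(p)=\frac{2-p}p$ for $1<p\le\frac43$, and
\[
\alpha_1(p)=\frac{4-p}{7p-4},\qquad\alpha_2(p)=\frac p{5p-4}\qquad
\text{for }\tfrac43\le p\le2 .
\]
\end{corollary}

\textit{Proof:} By \eqref{eps},
$T\epsilon^2=\max\{T^{1-2/q_\theta},\,T^{q/(q+2)}D^{2/(q+2)}\}$. Substitute
$q=p/(p-1)$, and note that $q\le4$ if and only if $p\ge4/3$. \eop

\begin{rem}
The threshold $4/3$ enters both proofs through the same quantity. To bring the
gradient of a chain with $M$ links down to $\epsilon$, one must detect $M$ signals of
magnitude $a\approx\epsilon\sqrt M$. Each takes about $a^{-q}$ samples, and each
sample costs about $a^2$. The total is $\epsilon^{2-q}M^{2-q/2}$. For $q<4$ the
longest chain allowed by Assumption \ref{a3} is the most expensive. For $q>4$ a
single link is the most expensive. In the algorithm, depth $j$ of the tree pays this
amount with $M=m^j$.
\end{rem}

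\begin{rem}
The gain from convexity is sensitive to drift. A constant budget $D$ already forces
the regret $T^{p/(3p-2)}$ of a fixed non-convex objective. On the other hand,
Theorem \ref{upper} is sublinear whenever $D\le T^{1-c}$, while the bound of
\cite{YLW} requires $D_T=o(T^{(p-1)/(2p)})$. The latter bound does not need
convexity, and its algorithm does not use $T$ or $D$.
\end{rem}

\section{Numerical Comparison}\label{sec4}

Table \ref{tab} lists the exponent of $T$ in $\NREG$ for a fixed objective. The
entries are evaluated from the formulas above; no simulation was run. The constants
of the algorithm were chosen to simplify the proofs, and we make no claim about its
performance at moderate horizons.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $p=2$ & $p=3/2$ & $p=4/3$ & $p=6/5$\\\hline
Upper bound of \cite{YLW} & $3/4$ & $5/6$ & $7/8$ & $11/12$\\
Optimal non-convex rate \cite{Zhang,Nguyen,ACS} & $1/2$ & $3/5$ & $2/3$ & $3/4$\\
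Convex, bounded gap: $\alpha_2(p)$ & $1/3$ & $3/7$ & $1/2$ & $2/3$\\
Convex, bounded distance: $\alpha_1(p)$ & $1/5$ & $5/13$ & $1/2$ & $2/3$\\
Estimating one mean: $(2-p)/p$ & $0$ & $1/3$ & $1/2$ & $2/3$
\end{tabular}
\caption{Exponents of the stationarity regret for $D=0$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec5}

We have determined the minimax exponent of the stationarity regret for convex
objectives, for every tail index and every variation budget. For a fixed objective
and $p\le4/3$, the whole problem has the same exponent as estimating one mean. For
$p>4/3$, the samples needed to locate a nearly stationary point make the regret
polynomially larger.

Our two bounds differ by a factor $\exp(C\sqrt{\log T\log\log T})$, and we have not
optimized the dependence on the network or on $\delta$. The algorithm uses $T$, $D$
and the problem constants. The chain in the lower bound uses a high dimension and
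noise whose law depends on the state. We do not know the rates in a fixed dimension
or under additive i.i.d.\ noise.

\section{Appendix}

\subsection{Proof of Lemma \ref{meas}}\label{pmeas}

We have $\lambda/b\le C(1+b^{-q})$, and both $n$ and $n'$ are at most
$C\ell(1+\lambda/b)$. This bounds the duration. In step 3, fix a coordinate. Until
all agents hold its largest value, the set of those who do gains a member in every
$B$ rounds. Hence all outputs coincide.

Fix an agent $i$ and a sampling round $t$. Write $G=\nabla f_{i,t}(x)$,
$\xi=\xi_{i,t}$ and $Y=\clip_\lambda(G+\xi)$. Since $\|G\|\le\lambda/2$ and clipping
is a projection,
\[
\|Y-G-\xi\|\le\|\xi\|\mathbf 1\{\|\xi\|>\lambda/2\},\qquad
\|Y-G\|\le\min\{\|\xi\|,3\lambda/2\}.
\]
These give the usual clipping estimates (cf.\ \cite{Nguyen})
\[
\|\E[Y|\mathcal F_t]-G\|\le2\sigma^p\lambda^{1-p}\le b',\qquad
\E[\|Y-G\|^2|\mathcal F_t]\le2\sigma^p\lambda^{2-p}\le\lambda b'.
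\]
Apply Lemma \ref{known}(b) to $Y-\E[Y|\mathcal F_t]$ with $H=2\lambda$,
$V=n\lambda b'$ and $z=nb'$. Except with probability
$2\exp(-0.3nb'/\lambda)\le\delta/(NT)$, the vector $\bar g_i$ of step 1 is within
$2b'$ of the time average of $\nabla f_{i,t}(x)$. At most $T$ measurements start by
round $T$, and later ones have no sampling error. So with probability at least
$1-\delta$, in every measurement the mean $\bar g$ of the vectors of step 1
satisfies $\|N\bar g-\nabla h(x)\|\le b/2$.

After step 2, every $\bar g_i$ is within $N\gamma_0\gamma_1^{n'}\lambda$ of
$\bar g$. The squared distance from their coordinatewise maximum to $\bar g$ is at
most $\sum_i\|\bar g_i-\bar g\|^2$. Hence
$\|g-N\bar g\|\le N^{5/2}\gamma_0\gamma_1^{n'}\lambda\le b/2$. \eop

\subsection{Proof of Lemma \ref{stage}}\label{pstage}

Write $\varphi,\mu,\hat x$ for $\varphi_l,\mu_l,\hat x_l$, and use the variables of
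\textsc{Stage}. Let $I_k,h_k,\rho_k,E_k$ be the interval, the reference function and
the quantities $\rho,E$ of the $k$-th child. Thus
$E_k^2=\Gamma^{J-j}(\beta_k^2+m^2\Lambda D(I_k))$. The $I_k$ are disjoint, so
\begin{equation}\label{sumE}
\sum_{k=1}^mk^2E_k^2\le m^4\bar E^2 .
\end{equation}

\emph{Removing the measurement errors.} Put $F_k=h_k+\varphi$ and
$G_k=\nabla F_k(x_k)$. Define
\[
\tilde z_k=\hat x-\sum_{n\le k}a_nG_n,\qquad
\tilde y_k=\frac{A_{k-1}x_{k-1}+a_k\tilde z_{k-1}}{A_k},\qquad
w_k=\nu(x_k-\tilde y_k).
\]
Since $\|g_k-\nabla h_k(x_k)\|\le\beta_k/m^2\le\beta/\sqrt m$, we have
$\|z_k-\tilde z_k\|\le A_k\beta/\sqrt m$. With $\nu a_k\le m$, this gives
\begin{equation}\label{shadow}
\nu\|y_k-\tilde y_k\|\le\nu a_k\beta/\sqrt m\le\sqrt m\,\beta\le\beta_k\le E_k .
\end{equation}

\emph{Using the accuracy of the children.} The returned residual of child $k$ is
$v=G_k+\nu(x_k-y_k)$. Its objective is $(\mu+\nu)$-strongly convex and $\mu\le\nu$,
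so $\rho_k\le2\nu\|x_k-y_k\|+\|v\|$. Together with $\|v\|\le\rho_k/5+E_k$, this yields
$\|v\|\le\frac12\nu\|x_k-y_k\|+\frac54E_k$. By \eqref{shadow},
\begin{equation}\label{rhok}
\|G_k+w_k\|\le\tfrac12\|w_k\|+3E_k,\qquad\rho_k\le3\|w_k\|+4E_k .
\end{equation}
Squaring the first inequality gives
\begin{equation}\label{MS}
\|G_k\|^2+2\langle G_k,w_k\rangle\le18E_k^2-\tfrac12\|w_k\|^2 .
\end{equation}

\emph{The potential.} By the convexity of $F_k$ and $\nu a_k^2\le A_k$,
\begin{align*}
&A_k\big(F_k(x_k)-F_k(u)\big)-A_{k-1}\big(F_k(x_{k-1})-F_k(u)\big)\\
&\qquad\le\langle G_k,A_kx_k-A_{k-1}x_{k-1}-a_ku\rangle
=\frac{A_k}\nu\langle G_k,w_k\rangle+a_k\langle G_k,\tilde z_{k-1}-u\rangle\\
&\qquad\le\frac{A_k}{2\nu}\big(2\langle G_k,w_k\rangle+\|G_k\|^2\big)
+\frac12\|\tilde z_{k-1}-u\|^2-\frac12\|\tilde z_k-u\|^2 .
\end{align*}
Sum over $k\le n$, where $n\in[m]$. By Lemma \ref{drift}(c), replacing $F_k$ by
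$F_{k-1}$ in the second term costs at most $4A_mD(I)$ in total. The sum then
telescopes, and replacing $F_n$ by $F$ costs at most $2A_mD(I)$. With \eqref{sumE}
and \eqref{MS} we obtain
\begin{align}
&A_n\big(F(x_n)-F(u)\big)+\frac12\|\tilde z_n-u\|^2
+\frac1{16\nu^2}\sum_{k\le n}k^2\|w_k\|^2\notag\\
&\qquad\le\frac12\|\hat x-u\|^2+\frac{9m^4\bar E^2}{4\nu^2}+6A_mD(I)
\le\frac{\varrho^2/2+C\bar E^2}{\mu^2}.\label{pot}
\end{align}
The last step uses $m^2/\nu=10^4/\mu$, $A_m=2500/\mu$ and $\mu D(I)\le\bar E^2$.
Taking $n=m$ proves \eqref{st1}.

\emph{Sizes of the children.} By \eqref{pot},
\begin{equation}\label{sumw}
\sum_{k=1}^mk^2\|w_k\|^2\le Cm^4(\varrho^2+\bar E^2),\qquad
\mu\max_{0\le n\le m}\|\tilde z_n-u\|\le C(\varrho+\bar E).
\end{equation}
The Cauchy--Schwarz inequality and $\sum_kk^{-2}<2$ then give
$\mu\sum_k\|w_k\|/\nu\le C(\varrho+\bar E)$. Now $\tilde y_k$ is a convex
combination of $x_{k-1}$ and $\tilde z_{k-1}$, and $x_k=\tilde y_k+w_k/\nu$. By
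induction,
\[
\|\tilde y_k-u\|\le\max_n\|\tilde z_n-u\|+\sum_{n<k}\|w_n\|/\nu
\le C(\varrho+\bar E)/\mu .
\]
The regularizer of child $k$ has gradient $\nabla\varphi(y_k)$ at its starting
point $y_k$. By \eqref{shadow},
$\|\nabla\varphi(y_k)\|\le\|\nabla\varphi(u)\|+C(\varrho+\bar E)+E_k$. Combining
this with \eqref{rhok},
\[
S_k\le\frac{Ck^2}{m^3\beta^2}
\big(E_k^2+\|w_k\|^2+\varrho^2+\bar E^2+\|\nabla\varphi(u)\|^2\big).
\]
Summing over $k$ with \eqref{sumE} and \eqref{sumw} proves \eqref{st2}. \eop

\subsection{Proof of Lemma \ref{call}}\label{pcall}

We use induction from the leaves of the tree, so the children of the call, if any,
are accurate. Until $C_0$ is chosen, all constants are absolute. The argument only
uses $K\ge800(L+\mu_s)/\mu_s$, so it also covers the root.

\emph{Step 1 of the call.} Let $u_l=\argmin(h+\varphi_l)$ and
$\varrho_l=\mu_l\|\hat x_l-u_l\|$. Let $\Delta_l$ be the left side of \eqref{st1},
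and put $\Sigma=\sum_{l<s}\Delta_l$. Then
\begin{equation}\label{rr}
\|\hat x_{l+1}-u_{l+1}\|\le\|\hat x_{l+1}-u_l\|\le\Delta_l/\mu_l,\qquad
\|u_{l+1}-u_l\|\le\Delta_l/\mu_l .
\end{equation}
The first inequality follows by comparing $h+\varphi_{l+1}$ at $u_{l+1}$ and $u_l$.
The other two follow from strong convexity and
$\nabla(h+\varphi_{l+1})(u_l)=\mu_l(u_l-\hat x_{l+1})$. Hence $\varrho_0=\rho$ and
$\varrho_{l+1}\le2\Delta_l$. Summing \eqref{st1} gives
$\Sigma\le\rho/50+\Sigma/25+Cs\bar E$, and therefore
\begin{equation}\label{Sigma}
\Sigma\le\rho/48+Cs\bar E .
\end{equation}
For $0\le l\le s$, \eqref{rr} also gives $\mu\|u_l-u_0\|\le\Sigma$ and
\begin{equation}\label{extra}
\|\nabla(\varphi_l-\varphi)(u_l)\|\le\sum_{k<l}\mu_k\|u_l-\hat x_{k+1}\|
\le\sum_{k<l}\mu_k\sum_{k\le n<l}\frac{\Delta_n}{\mu_n}\le2\Sigma .
\end{equation}

\emph{Step 2 of the call.} The optimality gap of $\hat x_s$ for $h+\varphi_s$ is at
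most $(\rho+\Sigma)^2/\mu_s$. Indeed, if $s\ge1$, it is at most the gap for
$h+\varphi_{s-1}$, which equals $\Delta_{s-1}^2/\mu_s$. If $s=0$, then $\mu<\Lambda$
forces $\mu\ge L$, and smoothness bounds the gap by $\rho^2/\mu$. In both cases
$\mu_s\le2\Lambda$.

Put $Q_r=\nabla(h_r+\varphi_s)(x_r)$. The measurement error is at most $\beta$, so
smoothness gives
\[
(h_r+\varphi_s)(x_{r+1})\le(h_r+\varphi_s)(x_r)-\frac{\|Q_r\|^2-\beta^2}{2(L+\mu_s)} .
\]
Summing over $r$ with Lemma \ref{drift}(a) and (c),
\begin{equation}\label{gd}
\frac1K\sum_{r}\|Q_r\|^2
\le\frac{\mu_s}{400}\Big(\frac{(\rho+\Sigma)^2}{\mu_s}+4D(I)\Big)+\beta^2
\le\frac{(\rho+\Sigma)^2}{400}+\bar E^2 .
\end{equation}
Lemma \ref{drift}(b) gives $\mu_s\|x_r-u_s\|\le\|Q_r\|+2\bar E$. Since
$v_r=Q_r-\nabla(\varphi_s-\varphi)(x_r)$, it follows from \eqref{extra} that
$\|v_r\|\le2\|Q_r\|+2\Sigma+2\bar E$. By \eqref{gd} and \eqref{Sigma},
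\begin{equation}\label{rms}
\Big(\frac1K\sum_r\|v_r\|^2\Big)^{1/2}+2\beta
\le\frac\rho{10}+2.1\,\Sigma+6\bar E\le\frac\rho5+C(s+1)\bar E\le\frac\rho5+E .
\end{equation}
For the last step we fix $C_0$ so that $\sqrt\Gamma\ge C(s+1)$ in every call, which
is possible by \eqref{depth}. The returned residual has norm at most
$\min_r\|v_r\|+2\beta$. Hence the call is accurate.

\emph{The two remaining bounds.} We have
$\|\nabla\varphi(u_0)\|\le\|\nabla\varphi(y)\|+\rho$. Lemma \ref{drift}(b) gives
$\mu\|x_r-u_0\|\le\|v_r\|+2\bar E$. Thus
\[
\|\nabla h_r(x_r)\|\le\|v_r\|+\|\nabla\varphi(x_r)\|
\le2\|v_r\|+\|\nabla\varphi(y)\|+\rho+2\bar E,
\]
and \eqref{rms} bounds the mean square by $C\beta^2S$. Finally, \eqref{extra} and
$\mu\|u_l-u_0\|\le\Sigma$ give
$\|\nabla\varphi_l(u_l)\|\le\|\nabla\varphi(y)\|+\rho+3\Sigma$. Also
$\varrho_l\le\rho+2\Sigma$ and $\Sigma\le\rho+CE$. So the right side of \eqref{st2}
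is at most $CmS$ in each of the $s\le C\log T$ stages. \eop

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

Write $X\lesssim Y$ if $X\le\exp(C\sqrt{\log T\log\log T})\,Y$. By \eqref{depth},
fixed powers of $m$ and of $(C\log T)^{J+1}$ are $\lesssim1$, and
$m^J\lesssim\mu_\circ^{-1/2}$.

\emph{Sizes.} Let $u$ minimize $f_1+\frac{\mu_\circ}2\|\cdot\|^2$. If $\theta=1$,
then $\|u\|\le R$. If $\theta=2$, then $\mu_\circ\|u\|^2\le2R$. Since
$\mu_\circ\le\epsilon^\theta$, the root has $\rho\le C\epsilon$ in both cases. It
also has $\nabla\varphi(y)=0$ and $\Lambda_\circ D\le\epsilon^2$, so its size is
$\lesssim1$. By Lemma \ref{call}, the sizes of the calls of depth $j$ have sum
$\lesssim m^j$.

\emph{Drift within measurements.} Consider a measurement at $x$ with function $h$
that occupies the interval $I$. By Lemma \ref{drift}(a), its regret is at most
\begin{equation}\label{one}
2N|I|\,\|\nabla h(x)\|^2+16NL\,|I|\,D(I).
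\end{equation}
A call of depth $j$ has $\beta\ge m^{j/2}\epsilon$, and its measurements have
$|I|\lesssim\ell(1+\beta^{-q})\le2\ell\epsilon^{-q}$. Hence the second terms in
\eqref{one} have sum $\lesssim\ell D\epsilon^{-q}$.

\emph{The first terms.} The enlargement of $K$ in the root adds at most $T$ rounds
plus one measurement. By Lemma \ref{call}, it increases the bound below by
$\lesssim T\epsilon^2+\ell\epsilon^{2-q}$. Apart from this enlargement, a call of
depth $j$ has $K\le C(1+m^{-2j}/\Lambda_\circ)$. By Lemma \ref{call},
$\|\nabla h_r\|\le NB_g$ and $S\ge1$, its own measurements contribute
$\lesssim\ell K(1+\beta^{2-q})S$. As $q\ge2$, all calls of depth $j$ together
contribute
\begin{align*}
&\lesssim\ell\,\big(m^j+m^{-j}/\Lambda_\circ\big)\big(1+(m^{j/2}\epsilon)^{2-q}\big)
\le\ell\,\big(m^j+\epsilon^{2-q}m^{j(2-q/2)}+2\epsilon^{2-q}/\Lambda_\circ\big).
\end{align*}
Now $m^{2j}\lesssim\max\{\epsilon^{-\theta},1/\Lambda_\circ\}$ and
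$1\le1/\Lambda_\circ\le1+D/\epsilon^2$. Therefore
\[
m^j\lesssim\epsilon^{-\theta/2}+1/\Lambda_\circ,\qquad
m^{j(2-q/2)}\lesssim\epsilon^{-\theta(1-q/4)_+}+1/\Lambda_\circ .
\]
Since $q_\theta\ge2+\theta/2$, each depth contributes
$\lesssim\ell(\epsilon^{2-q_\theta}+D\epsilon^{-q})$. There are at most
$J+1\lesssim1$ depths, so
\[
\NREG\lesssim T\epsilon^2+\ell\big(\epsilon^{2-q_\theta}+D\epsilon^{-q}\big).
\]
By \eqref{eps}, $\epsilon^{-q_\theta}\le T$ and $D\le T\epsilon^{q+2}$. Together with
$\ell\lesssim\log(2/\delta)$, this proves the theorem. \eop

\subsection{Proof of Lemma \ref{hard}}\label{phard}

The function $\psi$ is convex and nonincreasing, and each $z_j$ is concave. Hence
$f$ is convex. Put $w_j=\nabla z_j=u_j-u_{j+1}-\vartheta\nabla\omega$. Then
\begin{equation}\label{grad}
\nabla f=\sum_{j=1}^M(\tau_j-a)w_j
=-au_1+Ma\vartheta\nabla\omega+\sum_{j=1}^M\tau_jw_j .
\end{equation}
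The map $\nabla\omega$ is $1$-Lipschitz and has norm at most $1$. So the Jacobian of
$(z_1,\dots,z_M)$ has norm at most $2+\vartheta\sqrt M\le3$. It follows that
$\|\nabla f\|\le3a\sqrt M\le3c_0\le B_g$, and that $\nabla f$ is Lipschitz with
constant $9\kappa+Ma\vartheta\le L$.

Let $x^*=\frac{2a}\kappa\sum_j(M-j+1)u_j$, so that $\|x^*\|\le2aM^{3/2}/\kappa$.
Since $a\ge c_0M^{-3/2}$, for large $M$ we have $\vartheta\le a/(2\kappa)$ and
$\vartheta\omega(x^*)\le a/\kappa$. Then $z_j(x^*)\ge a/\kappa$ for all $j$, and
$f(x^*)=0=\min f$. If $\theta=1$, then $\|x^*\|\le2c_0/\kappa\le R$. If $\theta=2$,
then $f(0)=M(a\vartheta+a^2/(2\kappa))\le c_0^2/\kappa\le R$.

For $j>k(x)$ we have $z_j(x)\le0$, so $\tau_j=0$. Put $\tau_0=a$ and
$P=\sum_{j=1}^M(\tau_j-\tau_{j-1})u_j$. By \eqref{grad},
$\|\nabla f-P\|\le Ma\vartheta=a/M$. Suppose $k=k(x)<M$. Then $\tau_M=0$, so the
coefficients of $P$ sum to $-a$, and $\|P\|\ge a/\sqrt M$. For $M\ge4$ this gives
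$\|\nabla f\|\ge\|P\|/2$. Moreover, the coefficient of $u_{k+1}$ in $P$ is
$-\tau_k$. Both lower bounds follow. \eop

\subsection{Proof of Theorem \ref{lower}}\label{plower}

Agent $1$ receives the whole objective. The other agents have zero functions and no
noise. We write $x_t=x_{1,t}$ and count only the regret of agent $1$. By averaging,
it suffices to prove the bound for a randomly drawn instance.

We use the following fact twice. If $\zeta$ is a Bernoulli variable with mean
$\pi>0$, and $\pi\ge(2\|v\|/\sigma)^q$, then $(\zeta/\pi-1)v$ has mean zero and
\begin{equation}\label{bern}
\E\|(\zeta/\pi-1)v\|^p\le2\|v\|^p\pi^{1-p}\le\sigma^p .
\end{equation}

\medskip\noindent
\emph{Part 1: the bound $cT^{1-2/q_\theta}$ for $q<4$.}
Let $M=\lceil T^{\theta/(2q_\theta)}\rceil\le2T^{1/3}$. Draw the orthonormal system
$u_1,\dots,u_M$ uniformly, and let $f_t=f$ be given by \eqref{chain} for all $t$.
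Then $D_T=0$.

\emph{The oracle.} Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. At a
point $x$ with $k=k(x)$, put $\pi(x)=(6\tau_k/\sigma)^q$ if $1\le k<M$, and
$\pi(x)=0$ otherwise. We take $c_0\le\sigma/6$, so that $\pi\le1$. Let
$\zeta_t=\mathbf 1\{U_t<\pi(x_t)\}$. If $\pi(x_t)=0$, the oracle returns the exact
gradient. Otherwise it returns $\nabla f(x_t)+(\zeta_t/\pi-1)\tau_kw_k$. Since
$\|w_k\|\le3$, Assumption \ref{a1} follows from \eqref{bern}. By \eqref{grad}, the
answer at a point with $k<M$ is
\begin{equation}\label{answer}
-au_1+Ma\vartheta\nabla\omega+\sum_{1\le j<k}\tau_jw_j+\frac{\zeta_t}\pi\tau_kw_k,
\end{equation}
where the last term is absent if $\zeta_t=0$. We say that link $k$ is
\emph{revealed} in round $t$ if $k(x_t)=k$ and $\zeta_t=1$.

\emph{An unrevealed link blocks the algorithm.} For $l\in[M-1]$, define an auxiliary
run with the same internal randomness and the same $U_t$. Its answers are given by
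\eqref{answer} with two changes. First, $k(x)$ is replaced, also in the definition
of $\pi$, by the index $k_l(x)$ defined in the same way from $u_1,\dots,u_l$ only.
Second, the last term is dropped when $k_l(x)=l$.

This run uses only $u_1,\dots,u_l$. Given these vectors, the internal randomness and
the $U_t$, its states are fixed. Each $u_j$ with $j>l$ is then uniform on the unit
sphere of a subspace of dimension at least $d/2$. By the standard bound on spherical
caps, for each state $x$ of the run,
\[
\Prob\big(|\langle u_j,x\rangle|>\vartheta\omega(x)/2\big)\le2\exp(-d\vartheta^2/16).
\]
Let $\mathcal E$ be the event that $k(x)=k_l(x)$ at every state of the $l$-th
auxiliary run, for every $l$. Since $d\ge T^2$ and $M\le2T^{1/3}$, for large $T$ we
have
\[
\Prob(\mathcal E^c)\le2TM^2\exp\big(-d/(16M^4)\big)\le1/4 .
\]

Suppose that $\mathcal E$ occurs and that some link $l\in[M-1]$ is never revealed in
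the real run. If the real run and the $l$-th auxiliary run are in the same state in
some round, they receive the same answer. By induction on $t$, the two runs
coincide. Hence $k(x_t)\le l<M$ for all $t$. By Lemma \ref{hard}, the regret is at
least $Ta^2/(4M)$.

\emph{Revealing all links is expensive.} Since $q\ge2$ and $\tau_k\le a$, Lemma
\ref{hard} gives
\[
\pi(x)\le\chi\|\nabla f(x)\|^2\quad\text{for all }x,\qquad
\chi=4(6/\sigma)^qa^{q-2}.
\]
Put $V=(M-1)/(4\chi)$ and
\[
Z=\sum_{t=1}^T\zeta_t\,\mathbf 1\Big\{\sum_{t'\le t}\|\nabla f(x_{t'})\|^2\le V\Big\}.
\]
The $t$-th indicator and $\pi(x_t)$ are determined before $U_t$ is drawn. Hence
$\E Z\le\chi V$, and $\Prob(Z\ge M-1)\le1/4$. If all $M-1$ links are revealed and the
regret is at most $V$, then $Z\ge M-1$.

So with probability at least $1/2$, the regret is at least $\min\{Ta^2/(4M),V\}$.
Put $\epsilon_0=M^{-2/\theta}$, which is within a constant factor of
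$T^{-1/q_\theta}$. Then $a=c_0\epsilon_0\sqrt M$, and
\[
\frac{Ta^2}{4M}\ge cT\epsilon_0^2,\qquad
V\ge c\,\epsilon_0^{2-q}M^{2-q/2}=c\,\epsilon_0^{2-q_\theta}.
\]
Both quantities are at least $cT^{1-2/q_\theta}$.

\medskip\noindent
\emph{Part 2: the bound $cT\epsilon_1^2$, where
$\epsilon_1=\max\{T^{-1/q},(D/T)^{1/(q+2)}\}$.}
The functions depend on one coordinate only, so we treat $x$ as a scalar. Let
$b=c_1\epsilon_1$ with a small constant $c_1$. Define $H$ by $H(0)=0$ and
$H'(x)=\clip_b(Lx)$, and put $f^\pm(x)=H(x\mp b/L)$. For small $c_1$, both functions
satisfy the conditions of Assumptions \ref{a2} and \ref{a3} on a single function.
Moreover, $\|f^+-f^-\|_{\sup}\le2b^2/L$, and at every $x$ at least one of the two
derivatives has absolute value $b$.

Let $n=\lceil\epsilon_1^{-q}\rceil\le T$. On each of the $\lfloor T/n\rfloor$
consecutive blocks of $n$ rounds, choose $f^+$ or $f^-$ by an independent fair sign.
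The leftover rounds keep the last function. If $\epsilon_1=T^{-1/q}$, there is one
block and $D_T=0$. Otherwise $D_T\le2c_1^2T\epsilon_1^{q+2}/L\le D$.

The oracle returns $\zeta_tf_t'(x_t)/\pi$, where the $\zeta_t$ are independent
Bernoulli variables with mean $\pi=(2b/\sigma)^q$. For small $c_1$ we have
$n\pi\le1/2$, and Assumption \ref{a1} holds by \eqref{bern}. With probability at
least $1/2$, all $\zeta_t$ of a given block vanish. On this event the states in the
block do not depend on its sign, and the regrets for the two signs sum to at least
$nb^2$. So each block has regret at least $nb^2/2$ with probability at least $1/4$.
The fraction of such blocks lies in $[0,1]$ and has mean at least $1/4$. It is
therefore at least $1/8$ with probability at least $1/7$, and in that case
$\NREG\ge Tb^2/32$.

\medskip
If $\epsilon=\epsilon_1$, Part 2 proves the theorem. Otherwise $q<4$ and
$\epsilon=T^{-1/q_\theta}$, and Part 1 proves it. \eop

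\end{document}
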